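# Notes on Randomizers in Series: Clipped Walks Are the Worst Case for Stable Iterations

Claude

*Autonomous unpublished manuscript*

## 1 Randomizers in series

Suppose a dataset passes through $T$ randomizers, each reading the output of the one before, and only the last output is released. Zhilyaev (2020), "Notes", studies a chain of two. The first adds $m$ uniform fake records to a histogram on $d$ bins, and the second flips the bits of every record. Each stage is private on its own, but the bound there cancels the probabilities of the fake records and uses only the randomness of the flipping. We ask how private a chain is when every stage is counted.

For the outputs $Y$ and $Y'$ on two inputs, write

$$\delta(\epsilon)=\sup_E\ \Pr[Y'\in E]-e^\epsilon\Pr[Y\in E].$$

We find the exact worst case of this curve in two settings. In both, it comes from a random walk on the line that is clipped to an interval after each step.

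- **The data is used once** (Theorem 1.1). The stages are arbitrary mechanisms that do not increase distances, each as private as a given symmetric log-concave noise. The intermediate spaces have given diameters.
- **The data is used at every step** (Theorem 2.1). The chain is a projected contractive iteration with Gaussian noise $\sigma$ and sensitivity $s$ per step, on a convex set of diameter $D$ in any dimension. This covers full-batch noisy gradient descent on smooth convex losses.

In the second setting we evaluate the worst case (Theorem 3.1). In the high-privacy range, every number of steps is $(\epsilon,\delta)$-DP with

$$\epsilon=O\!\left(\frac{sD}{\sigma^2}\log\log\frac1\delta+\frac s\sigma\sqrt{\log\frac1\delta}\right).$$

The known Rényi and Gaussian DP bounds give order $\sqrt{sD\log(1/\delta)}/\sigma$. Our bound, including its double logarithm, is optimal up to a constant for long runs and small $\delta$ when the loss may change between steps. We do not treat amplification by subsampling.

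**Spaces and stages.** Let $\Gamma$ be $\mathbb Z$ or $\mathbb R$. If $\Gamma=\mathbb Z$, a *space* is a countable connected graph with its path distance, such as the graph of neighboring datasets. If $\Gamma=\mathbb R$, it is a separable geodesic metric space. A *stage* is a Markov kernel $K$, and $Ku(y)$ is the expectation of $u$ at its output on input $y$. The stage is *stable* if, for all $y,y'$, its two outputs can be coupled to lie within distance $\operatorname{dist}(y,y')$.

Let $X$ have a log-concave mass function or density on $\Gamma$, symmetric about some point. Let $V$ be independent and uniform on $[0,1)$ if $\Gamma=\mathbb Z$, and let $V=0$ if $\Gamma=\mathbb R$. Write $F$ for the distribution function of $V-X$. The inverse of such a function always takes its values in the closure, in $[-\infty,\infty]$, of the interval where the function increases. We call $K$ *$X$-private* if for all $y,y'$ and all events $B$,

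$$F^{-1}(K(y',B))\le F^{-1}(K(y,B))+\operatorname{dist}(y,y'). \tag{1.1}$$

By the Neyman–Pearson lemma, this says that inputs at distance $r$ are at least as hard to tell apart as $X$ and $X+r$. This form of the guarantee appears in Awan and Vadhan (2023), "Canonical noise distributions and private hypothesis tests". On a graph, $\epsilon$-DP is exactly $X$-privacy for $\Pr[X=k]\propto e^{-\epsilon|k|}$. Adding $N(0,\sigma^2I)$ in Euclidean space is $N(0,\sigma^2)$-private.

For a closed interval $J$, let $\operatorname{clip}_J$ map each point to the nearest point of $J$. Given independent noises $X_t$ and intervals $J_t$, the *clipped walk* from $x$ is

$$W_0=x,\qquad W_t=\operatorname{clip}_{J_t}(W_{t-1}+X_t)\quad(0<t<T),\qquad W_T=W_{T-1}+X_T. \tag{1.2}$$

**Theorem 1.1.** *Fix symmetric log-concave noises $X_1,\dots,X_T$ on $\Gamma$, positive $D_1,\dots,D_{T-1}\in\Gamma\cup\{\infty\}$, a positive $r\in\Gamma$, and $\epsilon\ge0$. Consider all chains $K_1,\dots,K_T$ in which $K_t$ is $X_t$-private and, for $t<T$, is stable with values in a space of diameter at most $D_t$. The supremum of $\delta(\epsilon)$ over these chains and over inputs at distance at most $r$ equals*

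$$\sup\ \Pr\nolimits_{x+r}[W_T\ge0]-e^\epsilon\Pr\nolimits_x[W_T\ge0], \tag{1.3}$$

*taken over $x\in\Gamma$ and closed intervals $J_t$ of $\Gamma$ of length at most $D_t$. Where $D_t=\infty$, one may take $J_t=\Gamma$.*

The proof follows a test backward through the chain. Call $U:\mathbb R\to[0,1]$ a *profile* if $U(x)=U(-\infty)+\int_{-\infty}^xw$, where $w\ge0$ is bounded, is positive exactly on a nondegenerate interval, and satisfies

$$w(z-r)\,w(z')\le w(z'-r)\,w(z)\qquad\text{for all } z\le z' \text{ and } 0\le r\in\Gamma. \tag{1.4}$$

If $\Gamma=\mathbb Z$, we also require that interval to have the form $[a,b)$ with $b-a\ge1$, infinite ends being allowed. The function $F$ above is a profile.

We use Lemma 4.1 of the appendix. It says that a stable $X$-private stage turns $U\circ h$, with $h$ 1-Lipschitz, into $\tilde U\circ\tilde h$, where $\tilde U(x)=\mathbb E\,U(x+X)$ and $\tilde h$ is again 1-Lipschitz.

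*Proof.* A clipped walk is itself a chain of the stated kind, because symmetry of $X_t$ gives (1.1) in both directions. So only the upper bound needs proof. The supremum (1.3) is nonnegative, as one sees by moving $x$ and the intervals far to the left.

Fix an event $E$. Let $u_t(y)$ be its probability given state $y$ after stage $t$. If some $u_t$ is constant, $E$ has the same probability on both inputs and we are done. Otherwise we construct profiles $U_t$ such that $h_t=U_t^{-1}\circ u_t$ is real and 1-Lipschitz.

For $t=T-1$, take the distribution function of $V-X_T$ and apply (1.1). Now suppose $U_t$ is given. The range of $h_t$ has length at most $D_t$ and lies in the closure $I$ of the interval where $U_t$ increases. Choose a closed interval $J_t\subseteq I$ of length $D_t$ containing this range, or take $J_t=I$ if $|I|\le D_t$. Then $u_t=(U_t\circ\operatorname{clip}_{J_t})\circ h_t$, and $U_t\circ\operatorname{clip}_{J_t}$ is a profile by Lemma 5.1. If $D_t=\infty$, the clipping does not change $U_t$ and can be omitted. Lemma 4.1 completes the step with

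$$U_{t-1}(x)=\mathbb E\,U_t(\operatorname{clip}_{J_t}(x+X_t)).$$

For inputs $y,y'$ at distance at most $r$, put $x=h_0(y)$. Then

$$u_0(y')-e^\epsilon u_0(y)\le U_0(x+r)-e^\epsilon U_0(x),\qquad U_0(x)=\Pr\nolimits_x[W_T-V\ge0].$$

This finishes the case $\Gamma=\mathbb R$. If $\Gamma=\mathbb Z$, the point $x$ and the ends of the $J_t$ may be fractional. However, the map $z\mapsto\lfloor z-V\rfloor$ commutes with maxima, minima and integer shifts. Given $V$, the process $\lfloor W_t-V\rfloor$ is therefore an integer clipped walk with intervals of length at most $D_t$. Its two starting points differ by $r$. So the bound above is an average of terms of (1.3). □

To apply this to fake records and bit flipping, fix the two bins in which the inputs differ and condition on the fakes that miss both. If $C$ fakes remain, the first stage adds $\mathrm{Bin}(C,1/2)$ along a path of histograms. If the flipping is $X$-private, the whole mechanism is then at least as private as a count with noise $\mathrm{Bin}(C,1/2)+X$, where $C\sim\mathrm{Bin}(m,2/d)$ is public.

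Earlier bounds for chains are of two kinds. Feldman, Mironov, Talwar and Thakurta (2018), "Privacy amplification by iteration", use stability to spread the shift over the stages. Balle, Barthe, Gaboardi and Geumlek (2019), "Privacy amplification by mixing and diffusion mechanisms", extend this to kernels, and separately use uniform mixing. Asoodeh, Diaz and Calmon (2020), "Privacy amplification of iterative algorithms via contraction coefficients", obtain mixing from the diameter. Theorem 1.1 gives the optimal joint use of stability and diameter.

## 2 Using the data at every step

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with diameter at most $D\in(0,\infty]$, and let $\Pi$ be the projection onto it. From a common point $Y_0=Y_0'\in\mathcal K$, run

$$Y_t=\Pi(\psi_t(Y_{t-1})+N_t),\qquad Y_t'=\Pi(\psi_t'(Y_{t-1}')+N_t). \tag{2.1}$$

The $N_t\sim N(0,\sigma^2I)$ are independent. The maps $\psi_t,\psi_t':\mathcal K\to\mathbb R^d$ are $c$-Lipschitz, with $c>0$, and $\|\psi_t-\psi_t'\|\le s_t$ everywhere. A gradient step of size at most $2/M$ on a convex $M$-smooth loss has $c=1$.

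Altschuler and Talwar (2022), "Privacy of noisy stochastic gradient descent: more iterations without more privacy loss", showed that for $c=1$, $s_t=s$ and finite $D$, the privacy loss stays bounded as $T$ grows. Bok, Su and Altschuler (2024), "Shifted interpolation for differential privacy", sharpened this to $\mu$-Gaussian DP with

$$\mu^2=\big(3sD+s^2\lceil D/s\rceil\big)/\sigma^2. \tag{2.2}$$

They also found the exact worst case for unconstrained strongly convex losses. To our knowledge, no exact answer was known for finite $D$.

Given real *drifts* $b_1,\dots,b_T$ and independent $X_t\sim N(0,\sigma^2)$, let $W_0=W_0'=0$ and

$$W_t=\operatorname{clip}(cW_{t-1}+b_t+X_t),\qquad W_t'=\operatorname{clip}(cW_{t-1}'+b_t+s_t+X_t), \tag{2.3}$$

where we clip to $[-D/2,D/2]$. This is a one-dimensional instance of (2.1). Its losses are linear if $c=1$ and quadratic if $c<1$.

**Theorem 2.1.** *Assume $c\,s_{t+1}\le s_t$ for all $t<T$, as holds when $c\le1$ and $s_t$ is constant. For every instance of (2.1) and every event $E$ with $0<\Pr[Y_T\in E]<1$, there are drifts such that*

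$$\Pr[Y_T\in E]=\Pr[W_T>0],\qquad \Pr[Y_T'\in E]\le\Pr[W_T'>0].$$

*Hence for every $\epsilon\ge0$, the supremum of $\delta(\epsilon)$ over all instances in all dimensions is*

$$\sup_{b\in\mathbb R^T}\ \Pr[W_T'>0]-e^\epsilon\Pr[W_T>0].$$

*Proof.* Scale so that $\sigma=1$. Let $X\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$. The two output laws have the same null sets, so the second claim follows from the first. Let $u_t(y)$ and $u_t^+(y)$ be the probabilities of $E$ from state $y$ at time $t$, under the maps $\psi$ and $\psi'$ respectively.

*Step 1: choosing the walk.* Put $U_{T-1}(x)=\Phi(cx)$. By the Neyman–Pearson lemma, $u_{T-1}=U_{T-1}\circ h_{T-1}$ with $h_{T-1}$ real and 1-Lipschitz. Given $h_t$, let $J_t$ be the interval of length $D$ centered on its range, or $\mathbb R$ if $D=\infty$. Put

$$U_{t-1}(x)=\mathbb E\,U_t(\operatorname{clip}_{J_t}(cx+X)).$$

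Apply Lemma 4.1 to the profile $U_t\circ\operatorname{clip}_{J_t}$ and the stage $v\mapsto\Pi(v+N_t)$. The resulting $\tilde h$ is finite, because the continuous function $h_t\circ\Pi$ is not identically an endpoint of $J_t$. So $u_{t-1}=U_{t-1}\circ h_{t-1}$, where $h_{t-1}=\tilde h\circ\psi_t/c$ is 1-Lipschitz.

With the same intervals, define

$$U^+_{T-1}(x)=\Phi(cx+s_T),\qquad U^+_{t-1}(x)=\mathbb E\,U_t^+(\operatorname{clip}_{J_t}(cx+s_t+X)).$$

We will show that

$$u_t^+\le U_t^+\circ h_t\qquad(0\le t<T). \tag{2.4}$$

The case $t=0$ proves the theorem. Indeed, let $a_t$ be the center of $J_t$ (zero if $D=\infty$), with $a_0=h_0(Y_0)$ and $a_T=0$. For the drifts $b_t=ca_{t-1}-a_t$, we have $U_0(a_0)=\Pr[W_T>0]$ and $U_0^+(a_0)=\Pr[W'_T>0]$.

*Step 2: the ratio of slopes.* Let $w_t,w_t^+>0$ be the derivatives of $U_t,U_t^+$, and put $R_t=w_t^+/w_t$. We claim that

$$R_t(x)\text{ is nonincreasing},\qquad R_t(x)\,e^{cs_{t+1}x}\text{ is nondecreasing}. \tag{2.5}$$

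This holds for $R_{T-1}(x)=e^{-cs_Tx-s_T^2/2}$. Differentiating the two recursions gives

$$R_{t-1}(x)=e^{-s_t^2/2}\ \mathbb E\big[R_t(Z_x)\,e^{s_t(Z_x-cx)}\big],$$

where $Z_x$ has density proportional to $1_{J_t}(z)w_t(z)\phi(cx-z)$. By Lemma 5.2, we can couple these variables so that, as $x$ grows, $Z_x$ does not decrease and $Z_x-cx$ does not increase. This gives the first half of (2.5) for $t-1$. Since $s_t\ge cs_{t+1}$, the function $R_t(z)e^{s_tz}$ is nondecreasing, which gives the second half.

Put $G_t=U_t^+\circ U_t^{-1}$, extended by continuity to the ends of its domain. Its slope at $U_t(x)$ is $R_t(x)$, so $G_t$ is concave.

*Step 3: one step on a line.* We claim that every 1-Lipschitz $f:\mathbb R\to J_t$ satisfies

$$\mathbb E\,U_t^+(f(X+s_t))\le G_{t-1}\big(\mathbb E\,U_t(f(X))\big). \tag{2.6}$$

If $f$ is identically an endpoint of $J_t$, equality holds. Otherwise choose $x$ with $U_{t-1}(x)=\mathbb E\,U_t(f(X))$, and put

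$$f^*(z)=\operatorname{clip}_{J_t}(cx+z),\qquad \Delta=U_t\circ f-U_t\circ f^*.$$

Then $\mathbb E\Delta(X)=0$, and the right side of (2.6) equals $\mathbb E\,U_t^+(f^*(X+s_t))$. A Gaussian change of measure and the tangent bound for $G_t$ show that the left side minus the right side is at most

$$\mathbb E[\Lambda(X)\Delta(X)],\qquad \Lambda(z)=e^{s_tz-s_t^2/2}R_t(f^*(z)).$$

The weight $\Lambda$ is nondecreasing, because both $z-f^*(z)$ and $e^{s_tf^*(z)}R_t(f^*(z))$ are. It grows at most exponentially.

The function $f(z)-(cx+z)$ is nonincreasing. Where it is nonnegative we have $f\ge f^*$, and where it is nonpositive we have $f\le f^*$. Since $\Delta(X)$ has mean zero, there is a $z_0$ with $\Delta\ge0$ to its left and $\Delta\le0$ to its right. Therefore

$$\mathbb E[\Lambda(X)\Delta(X)]=\mathbb E[(\Lambda(X)-\Lambda(z_0))\Delta(X)]\le0.$$

*Step 4: induction.* For $t=T-1$, (2.4) is the Neyman–Pearson lemma. Assume it for $t$ and fix $y$. Put $q(n)=h_t(\Pi(\psi_t(y)+n))$ and $v=\psi_t'(y)-\psi_t(y)$. Then

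$$u_{t-1}(y)=\mathbb E\,U_t(q(N_t)),\qquad u^+_{t-1}(y)\le\mathbb E\,U_t^+(q(N_t+v)).$$

By appending a coordinate that $q$ ignores, we may assume $\|v\|=s_t$. Condition on the part of $N_t$ orthogonal to the direction of $v$, choosing any direction if $s_t=0$. Along the remaining line, $q$ is 1-Lipschitz with values in $J_t$, so (2.6) applies. Jensen's inequality then gives

$$u_{t-1}^+(y)\le G_{t-1}(u_{t-1}(y))=U_{t-1}^+(h_{t-1}(y)).\qquad\square$$

### 2.1 The worst case for total variation

At $\epsilon=0$ the optimal drifts are explicit.

**Corollary 2.2.** *Under the hypothesis of Theorem 2.1, the largest total variation distance between $Y_T$ and $Y_T'$ is attained by (2.3) with $b_t=-s_t/2$ and the test $W_T>0$.*

*Proof.* Take $\sigma=1$. By Theorem 2.1 it suffices to consider (2.3) with arbitrary drifts. Put $\bar b_t=b_t+s_t/2$. Run two clipped walks from zero with the same noise, one with drifts $\bar b_t+\theta s_t$ and one with drifts $-\bar b_t+\theta s_t$. Pick one by a fair coin and accept if it ends above zero. Let $P(\theta)$ be the acceptance probability. By reflection,

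$$P(0)=1/2,\qquad \Pr[W_T'>0]-\Pr[W_T>0]=2P(1/2)-1.$$

The pair of walks moves in $[-D/2,D/2]^2$, which has diameter $D$ in the maximum norm. Its noise is $X_t\mathbf 1$, where $\mathbf 1=(1,1)$. We repeat the proof of Theorem 2.1 for this process, comparing $\theta=0$ with $\theta=1/2$.

All acceptance probabilities are nondecreasing in both coordinates, and $\|v'-v\|_\infty\le r$ implies $v'\le v+r\mathbf 1$. So the scalar Neyman–Pearson lemma handles the last step, and it gives (1.1) for the increasing events $\{h_t\ge z\}$. These are the only events that Lemma 4.1 needs. For finite $D$, the curve $z\mapsto\Pi(v+z\mathbf 1)$ visits both corners where $h_t$ is extreme, so $\tilde h$ is again finite. Steps 2 and 3 are unchanged, with $s_t/2$ in place of $s_t$. Step 4 applies (2.6) directly to $f(z)=h_t(\Pi(v+z\mathbf 1))$.

At $\theta=0$ we have $u_t(-y_2,-y_1)=1-u_t(y_1,y_2)$. By induction, $U_t(-x)=1-U_t(x)$ and every $J_t$ is centered at zero. Since $P(0)=1/2$, also $a_0=0$. Thus $P(1/2)$ is at most the probability that the walk with drifts $s_t/2$ ends above zero. Equality holds when $\bar b=0$. □

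For constant $s_t$, this extremal instance uses the same loss at every step.

## 3 Sequential tests and the value of $\epsilon$

From now on $c=1$, $s_t=s$ and $D<\infty$. This class contains all instances with $c\le1$ and $s_t\le s$. Put

$$\rho=sD/\sigma^2,\qquad \eta=s/\sigma,\qquad \lambda=\log(1/\delta).$$

**Theorem 3.1.** *The following hold for the iterations (2.1) with these parameters.*

*(a) For every $T$, the total variation distance is at most $\tanh(\rho/4+\eta/2+\eta^2/4)$. Its supremum over $T$ and over instances is at least $\tanh(\rho/4)$.*

*(b) Let $\delta\le1/2$ and $\epsilon=7\rho\log(4\lambda)+20\eta\sqrt\lambda$. If $\epsilon\le\lambda$, then every instance is $(\epsilon,\delta)$-DP, for every $T$ and in every dimension.*

*(c) Let $\delta\le1/100$, $\sqrt\delta\le\eta\le1$, $\rho\le1$ and $T\ge D^2/\sigma^2$. If every one-dimensional instance is $(\epsilon,\delta)$-DP, then $\epsilon\ge c_0(\rho\log\lambda+\eta\sqrt\lambda)$ for an absolute constant $c_0>0$.*

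For small $\rho$ and $s\le D$, (2.2) gives total variation of order $\sqrt\rho$ and $\epsilon$ of order $\sqrt{\rho\lambda}$. When $\sigma\le D$, discarding the early steps by mixing and composing the rest gives $\epsilon$ of order $\rho\lambda$. For diffusions, total variation bounds linear in the drift appear in Eberle and Zimmer (2019), "Sticky couplings of multidimensional diffusions with different drifts".

The factor $\log\lambda$ in (c) comes from maps that vary with $t$. We do not know whether a fixed loss needs it.

Take $\sigma=1$, and let $S_k$ be a sum of $k$ independent $N(\theta,1)$ variables. A *test of width $D$* has deterministic intervals $(l_k,r_k]$ with $0\le r_k-l_k\le D$, and $l_k=r_k$ at some finite horizon. It stops at the first time $\tau$ with $S_\tau\notin(l_\tau,r_\tau]$, and it accepts if $S_\tau>r_\tau$. Write $A$ for acceptance and $\alpha(\theta)=\Pr_\theta[A]$. The function $\alpha$ is nondecreasing. Expectations without a subscript are taken at $\theta=0$.

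These tests are clipped walks read backward, as in Siegmund (1976), "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes". In (1.2), put $S_k=X_T+\dots+X_{T-k+1}$, $J_{T-k}=[-r_k,-l_k]$ and $J_0=\{x\}$. The event $W_{T-k}+S_k>0$ holds if $S_k>r_k$ and fails if $S_k\le l_k$. Otherwise it is equivalent to $W_{T-k-1}+S_{k+1}>0$.

Drifts only translate the intervals. Shorter intervals and horizons are realized in (2.1) by extra clipping and by constant maps. So Theorem 2.1 says that *the worst $\delta(\epsilon)$ is the supremum of $\alpha(s)-e^\epsilon\alpha(0)$ over tests of width $D$ and horizon at most $T$.*

*Proof of (a).* The worst case is nondecreasing in $T$. By Corollary 2.2 its limit is $2p-1$, where $p$ is the probability that the walk with $\theta=s/2$ leaves $(-D/2,D/2]$ upward. Wald's likelihood ratio identity and symmetry give

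$$1-p=\mathbb E_{s/2}[e^{-sS_\tau};A].$$

On $A$ we have $S_\tau\ge D/2$. The mean excess of a Gaussian over a level decreases with the level. So the mean overshoot given $A$ is at most $\mathbb E[X+s/2\mid X+s/2>0]\le1+s/2$. By Jensen's inequality,

$$\rho/2\le\log\frac p{1-p}\le\rho/2+s+s^2/2.$$

Finally, $2p-1=\tanh(\frac12\log\frac p{1-p})$. □

*Proof of (b).* For $a\ge0$, let $g(a)$ be the supremum of $\mathbb E[S_\tau;A]$ over random mixtures of tests of width $D$ and bounded horizon with $\Pr[A]\le a$. The function $g$ is concave, nondecreasing and nonnegative. Under $\Pr_\theta$, the walk $S_k-k\theta$ is centered and faces translated intervals. Hence

$$\alpha'(\theta)=\mathbb E_\theta[S_\tau-\tau\theta;A]\le g(\alpha(\theta)). \tag{3.1}$$

A test survives a block of $\lceil D^2\rceil$ steps with conditional probability at most $1/\sqrt{2\pi}<1/2$. So $\mathbb ES_\tau^2=\mathbb E\tau\le2(D^2+1)$. Since $\mathbb ES_\tau=0$, we get $g\le D+1$.

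Now let $a=e^{-L}$ with $L\ge1$, take a mixture with $\Pr[A]\le a$, and put $n=\lceil2D^2/L\rceil$. If a path has $\tau>n$, the raised path $S_k+kD/n$ is accepted by time $n$. A change of measure and the Cauchy–Schwarz inequality give

$$\nu:=\Pr[\tau>n]\le\sqrt a\ e^{D^2/(2n)}\le a^{1/4}.$$

For every real $\xi$ we have $\mathbb Ee^{\xi S_{\tau\wedge n}}\le e^{\xi^2n/2}$. Apply Jensen's inequality conditionally on $A$ and optimize $\xi$. Since $x\sqrt{\log(1/x)}$ increases on $(0,1/e]$, this yields

$$\mathbb E[S_{\tau\wedge n};A]\le a\sqrt{2nL}\le a(2D+\sqrt{2L}).$$

Given $\tau>n$, what remains is a mixture of tests with acceptance probability at most $a/\nu$. Its contribution is at most $\nu g(a/\nu)$, which by concavity is at most $a^{1/4}g(a^{3/4})$. So $H(L)=e^Lg(e^{-L})$ satisfies

$$H(L)\le2D+\sqrt{2L}+H(3L/4)\quad(L\ge1),\qquad H(L)\le e(D+1)\quad(L\le1).$$

Iterating gives, for $L\ge1$,

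$$H(L)\le2D\Big(1+\frac{\log L}{\log(4/3)}\Big)+\frac{\sqrt{2L}}{1-\sqrt{3/4}}+e(D+1)\le7D\log(2L)+14\sqrt L.$$

Take $L=2\lambda$. By (3.1) and concavity, $(\log\alpha)'\le\epsilon/s$ wherever $\alpha\ge\delta^2$. If $\alpha(s)\le\delta$, there is nothing to prove. Otherwise integrate downward from $s$. Since $\epsilon\le\lambda$, the function $\alpha$ stays above $\delta^2$, and so $\alpha(s)\le e^\epsilon\alpha(0)$. □

*Proof of (c).* Consider tests with $\alpha(0)\ge\delta^{1/4}$, and write $\gamma=\log(\alpha(s)/\alpha(0))$. Privacy forces $\gamma\le\epsilon+\delta^{3/4}\le\epsilon+s/3$. The test $S_1>0$ has $\gamma=\log(2\Phi(s))\ge s/2$. Hence $s\le6\epsilon$, and every such test has

$$\gamma\le3\epsilon. \tag{3.2}$$

In the other direction, Jensen's inequality gives, for $0\le\theta\le s$,

$$\gamma\ge\mathbb E[\theta S_\tau-\theta^2\tau/2\mid A]. \tag{3.3}$$

We use three tests, and the bound $1-\Phi(z)\ge e^{-z^2}$ for $z\ge2$.

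*One step.* If $\lambda\ge16$, the test $S_1>\sqrt\lambda/2$ has $\alpha(0)\ge\delta^{1/4}$ and $\gamma\ge s\sqrt\lambda/4$. Together with $s\le6\epsilon$, this gives $s\sqrt\lambda\le24\epsilon$ for every $\lambda$.

*A fixed interval.* Use $(-D/2,D/2]$ before time $\lceil D^2\rceil$, and threshold zero at that time. Then $\alpha(0)=1/2$ and

$$\mathbb E[S_\tau\mid A]=\mathbb E|S_\tau|\ge\tfrac D2\Pr\big[|S_{\lceil D^2\rceil}|>D/2\big]\ge0.3D.$$

Taking $\theta=s/4$ in (3.3) gives $\gamma\ge\rho/25-s/32$. Hence $\rho\le80\epsilon$.

*A rising interval.* Put $B=D/16$, $k_0=0$ and $k_i=2^{i-1}\lceil72B^2/\lambda\rceil$. Let $N$ be the largest index with $k_N\le B^2$. We show $N\rho\le120\epsilon$, so assume $N\ge1$. Put $x_i=B^2/k_i$, which is at least one for $1\le i\le N$.

Phase $i$ consists of the times $k_{i-1}<k\le k_i$. Let $\mu_{i-1}$ be the mean of $S_{k_{i-1}}$ given that the earlier phases were survived, with $\mu_0=0$. During phase $i$ use the interval $(\mu_{i-1}-D/2,\ \mu_{i-1}+D/2]$, but at time $k_i$ raise its lower end to $\mu_{i-1}+B$. At time $k_N$, also accept all survivors. By construction $\mu_i\ge iB$.

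Survival is a convex event in the Gaussian increments. Conditioning a Gaussian on a convex set does not increase the variance of a linear function, by Brascamp and Lieb (1976), "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems". Applying this to every exponential tilt gives

$$\mathbb E\big[e^{\xi(S_k-\mu_{i-1})}\mid\tau>k_{i-1}\big]\le e^{\xi^2k/2}\qquad(k\ge k_{i-1},\ \xi\in\mathbb R).$$

Given that phase $i$ is reached, we therefore have three estimates.

- By Doob's inequality, the walk strays $D/2$ from $\mu_{i-1}$ during the phase with probability at most $2e^{-32x_i}$.
- It starts the phase above $\mu_{i-1}-B$ with probability at least $1-e^{-x_i}\ge1/2$.
- Its independent increment has variance at least $k_i/2$, so it exceeds $2B$ with probability at least $e^{-8x_i}$.

So the phase is survived with probability at least $\frac12e^{-8x_i}-2e^{-32x_i}\ge e^{-9x_i}$. Since $\sum_{j=i}^Nx_j\le2x_i$, all phases are survived with probability at least $e^{-18x_1}\ge\delta^{1/4}$.

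The probability of an upward exit during phase $i$ is at most $2e^{-14x_i}$ times the probability of surviving all phases. These factors sum to less than one, so survivors make up at least half of $A$. They have $S_\tau\ge NB$, and every other accepted path has $S_\tau\ge0$. As $\tau\le B^2$, (3.3) gives

$$\gamma\ge sNB/2-s^2B^2/2\ge N\rho/40.$$

By (3.2), $N\rho\le120\epsilon$.

Finally, $2^Nk_1>B^2$ implies $N\ge\log\min(\lambda,D^2)-7$. Using $\log y\le\sqrt y$ with $y=\lambda/D^2$, we conclude that

$$\rho\log\lambda\le(N+7)\rho+s\sqrt\lambda=O(\epsilon).\qquad\square$$

## 4 Appendix: Passing a test through one stage

For Gaussian profiles and diffusions, the next lemma is a known gradient estimate; see Bakry and Ledoux (1996), "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator". Matching the range of a function to a one-dimensional model, and then using the diameter, follows Kröger (1992), "On the spectral gap for compact manifolds". Here the stage is an arbitrary kernel, so we argue through its level sets.

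**Lemma 4.1.** *Let $K$ be a stable $X$-private stage between spaces. Let $U$ be a profile and $h$ a real 1-Lipschitz function on the output space. Then $\tilde U(x)=\mathbb E\,U(x+X)$ is a profile, and $\tilde h=\tilde U^{-1}\circ K(U\circ h)$ is either real and 1-Lipschitz or an infinite constant. It suffices that (1.1) holds for the events $\{h\ge z\}$.*

*Proof.* After an affine change of values, $U$ is the distribution function of a variable $Z$ with density $w$, independent of $X$ and $V$. Let $f$ be the mass function or density of $-X$. Then $\tilde U$ is the distribution function of $Z-X$, with density $\tilde w=f*w$. It is a profile by Lemma 5.1.

Put $\tilde u=K(U\circ h)$ and $g_z(y)=F^{-1}(K(y,\{h\ge z\}))$. The latter is monotone in $z$, hence measurable. By Fubini's theorem,

$$\tilde u(y)=\mathbb E\,K(y,\{h\ge Z\})=\Pr[V-X\le g_Z(y)]. \tag{4.1}$$

Fix $y,y'$ at distance $r$. For $a\in\Gamma\cap[0,r]$, choose $y''$ at distance $a$ from $y'$ and $r-a$ from $y$. Stability gives $K(y',\{h\ge z\})\le K(y'',\{h\ge z-a\})$. Applying (1.1) between $y''$ and $y$, we obtain

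$$g_z(y')\le g_{z-a}(y)+r-a. \tag{4.2}$$

This holds for all $a$ at once, so we may let $a$ depend on the variables in (4.1).

Where $\tilde w(v)>0$, let $\chi_y(v)$ be the probability of the event in (4.1) given $Z-X=v$. Elsewhere set $\chi_y(v)=1$. Given $Z-X=v$, the variable $-X$ has the law $\pi_v$ of Lemma 5.2.

If $\tilde w(v)$ and $\tilde w(v-r)$ are both positive, couple $k\sim\pi_{v-r}$ and $k'\sim\pi_v$ so that $0\le k'-k\le r$. Use (4.2) with $z=v-k'$ and $a=r-(k'-k)$. It gives

$$V+k'\le g_{v-k'}(y')\implies V+k\le g_{v-r-k}(y).$$

Hence $\chi_{y'}(v)\le\chi_y(v-r)$ whenever $\tilde w(v)>0$, and so

$$\tilde u(y)=\int\chi_y(v)\tilde w(v)\,dv,\qquad \tilde u(y')\le\int\chi_y(v)\tilde w(v+r)\,dv.$$

Take $x$ with $\tilde w(x)>0$ and $\tilde U(x)\ge\tilde u(y)$, and put $\kappa=\tilde w(x+r)/\tilde w(x)$. By (1.4), $\tilde w(v+r)-\kappa\tilde w(v)$ is nonnegative for $v\le x$ and nonpositive for $v\ge x$. Its product with $\chi_y(v)-1_{v\le x}$ is therefore nonpositive. Integrating,

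$$\tilde u(y')-\tilde U(x+r)\le\kappa\big(\tilde u(y)-\tilde U(x)\big)\le0.$$

If $\tilde u(y)<1$, let $x$ decrease to $\tilde h(y)$ to get $\tilde h(y')\le\tilde h(y)+r$. If $\tilde u(y)=1$, this inequality is immediate. It holds for all pairs, which proves the lemma. □

## 5 Appendix: Ratios of shifted densities

Integrals over $\mathbb Z$ are sums. A log-concave function on $\Gamma$ satisfies (1.4) at points of $\Gamma$. Both lemmas below are standard consequences of this property. The second is the two-variable case of Efron (1965), "Increasing properties of Pólya frequency functions".

**Lemma 5.1.** *Let $U$ be a profile with density $w$. Let $J$ be a closed interval of positive length inside the closure of $\{w>0\}$, of length at least one if $\Gamma=\mathbb Z$. Then $U\circ\operatorname{clip}_J$ is a profile. So is $\mathbb E\,U(\cdot+X)$ for any log-concave $X$ on $\Gamma$.*

*Proof.* The first function has density $w$ times the indicator of $J$ without its right endpoint. Indicators of intervals satisfy (1.4), and products preserve it.

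The second has density $\tilde w(z)=\int_\Gamma f(k)w(z-k)\,dk$, where $f$ is the law of $-X$. This is bounded and positive on an interval of the required form. For $\Gamma=\mathbb Z$, we use here that consecutive translates of $[a,b)$ leave no gaps. For $z\le z'$, the difference $\tilde w(z)\tilde w(z'-r)-\tilde w(z-r)\tilde w(z')$ equals

$$\iint_{k<k'}\big[f(k)f(k'-r)-f(k-r)f(k')\big]\big[w(z-k)w(z'-k')-w(z-k')w(z'-k)\big]\,dk\,dk'.$$

Both brackets are nonnegative by (1.4). □

**Lemma 5.2.** *Let $f\ge0$ on $\Gamma$ and $w\ge0$ on $\mathbb R$ satisfy (1.4). Let $\pi_v$ be the probability law on $\Gamma$ proportional to $f(k)w(v-k)$. If $0\le r\in\Gamma$ and both $\pi_{v-r}$ and $\pi_v$ are defined, then $k\sim\pi_{v-r}$ and $k'\sim\pi_v$ can be coupled so that $k\le k'\le k+r$.*

*Proof.* The variables $k$, $k'$ and $k+r$ have densities at $j$ proportional to

$$f(j)w(v-r-j),\qquad f(j)w(v-j),\qquad f(j-r)w(v-j).$$

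By (1.4) for $w$ and then for $f$, these laws increase in the likelihood ratio order. They therefore increase in the stochastic order. Generate $k$ and $k'$ as quantiles of one uniform variable. □
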